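# Optimal bandwidths for the generalized jack-knife: coalescence, clusters and the arcsine law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bias corrected density estimator that combines $m$ bandwidths of one fixed nonnegative kernel, and we ask which bandwidth ratios minimize its asymptotic mean integrated squared error. For kernels whose Mellin transform decays regularly, we find the growth of the optimal constant as $m\to\infty$ and describe the limit laws of the optimal bandwidths. These laws are governed by the exponential rate $\theta$ of that decay. If $\theta=0$, as for the uniform and Epanechnikov kernels, the limit is the arcsine law. If $0<\theta<\pi/4$, every limit is discrete with infinitely many atoms. If the decay is faster, the limit is a point mass, and for normal scale mixtures the optimal bandwidths coincide for every $m$. For two bandwidths and a unimodal kernel, the optimal ratio is at least $0.46456\ldots$. This is sharp and improves Sakhanenko's bound $0.3382$.

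**Key words:** generalized jack-knife, Richardson extrapolation, density estimation, logarithmic potential

## 1 Introduction

Let $\hat f_h(x)=(nh)^{-1}\sum_{i=1}^nK((x-X_i)/h)$ be the kernel estimator of a density $f$ on $\mathbb R$, built from an i.i.d. sample. Throughout, $K$ is a symmetric, square integrable probability density with $\int K(u)|u|^{-1/2}du<\infty$. The generalized jack-knife [4, 8] lowers the bias by combining several bandwidths. For a vector $\mathbf r=(r_1,\dots,r_m)$ of distinct positive numbers it is

$$\tilde f=\sum_{j=1}^mc_j\hat f_{r_jh},\qquad c_j=\prod_{k\ne j}\frac{r_k^2}{r_k^2-r_j^2}.$$

This is the kernel estimator based on $L_{\mathbf r}(u)=\sum_jc_jK(u/r_j)/r_j$. If $\int u^{2m}K<\infty$, then $L_{\mathbf r}$ has order $2m$, and its moment of that order is $(-1)^{m-1}(r_1\cdots r_m)^2\int u^{2m}K$. Write $R(L)=\int L^2$. For smooth $f$ and the best $h$, the asymptotic mean integrated squared error (AMISE) is a constant depending on $m$ times

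$$R(f^{(2m)})^{\frac1{4m+1}}\Big[\frac1n\Big(\int u^{2m}K\Big)^{\frac1{2m}}g_K(\mathbf r)\Big]^{\frac{4m}{4m+1}},\qquad g_K(\mathbf r)=(r_1\cdots r_m)^{1/m}R(L_{\mathbf r}).$$

Tuning the estimator therefore means finding

$$V_m(K)=\min_{\mathbf r\in(0,\infty)^m}g_K(\mathbf r).$$

This problem involves neither $f$ nor the moments of $K$, and only the ratios of the $r_j$ matter. For repeated entries, $L_{\mathbf r}$ is the limit in the sense of distributions on $u\neq0$, and $R(L_{\mathbf r})=\infty$ if that limit is not square integrable. For instance, $L_{(1,1)}=(3K+uK')/2$.

For $m=2$, Jones and Foster [4] computed optimal ratios numerically. Sakhanenko [7] treated the question theoretically. She placed the optimal ratio for smooth unimodal kernels in $(0.3382,1]$, stated a condition under which it equals 1, and left the case of bounded support open. For the normal kernel, the functions $L_{(1,\dots,1)}$ are the Gaussian-based kernels of [10]. Nodes of Chebyshev type are optimal for extrapolation when the errors are independent and the nodes must stay away from the target [2, 5]. Here the errors are dependent and the nodes are free. We know of no earlier description of the optimal $\mathbf r$ for general $m$.

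We show that the answer is governed by the decay of the Mellin transform

$$M_K(\tau)=\int_0^\infty K(u)u^{-1/2+i\tau}du.$$

For $0\le\theta<\pi/4$, say that $K$ satisfies $(A_\theta)$ if, for some $a>0$ and $b\ge0$,

$$|M_K(\tau)|^2\asymp\tau^{-a}e^{-b\sqrt\tau-2\theta\tau},\qquad\tau\to\infty.$$

Here $\asymp$ means that the ratio stays between two positive constants. Say that $K$ satisfies $(A_{\pi/4})$ if $|M_K(\tau)|^2=O(e^{-\pi\tau/2})$. Table 1 gives examples, which include every kernel tabulated in [7]. We write $K_p$ for the density proportional to $e^{-|u|^p}$.

| Kernel, up to a constant | $M_K$, up to a constant | $\theta$ | $(a,b)$ | Limit law |
|---|---|---|---|---|
| uniform | $1/z$ | 0 | $(2,0)$ | arcsine |
| $(1-u^2)^k$, $k>0$ | $\Gamma(z/2)/\Gamma(z/2+k+1)$ | 0 | $(2k+2,0)$ | arcsine |
| $1-\lvert u\rvert$ | $1/(z(z+1))$ | 0 | $(4,0)$ | arcsine |
| $-\log\lvert u\rvert$ | $1/z^2$ | 0 | $(4,0)$ | arcsine |
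| $\lvert u\rvert^{-k}-1$, $0<k<1/2$ | $1/(z(z-k))$ | 0 | $(4,0)$ | arcsine |
| $\exp\{-1/(1-u^2)\}$ | see section 4.5 | 0 | $(3/2,2)$ | arcsine |
| $K_p$, $2<p<\infty$ | $\Gamma(z/p)$ | $\pi/(2p)$ | $(1-1/p,0)$ | infinitely many atoms |
| $K_p$, $0<p\le2$ | $\Gamma(z/p)$ | $\pi/4$ | | point mass |

Table 1: Examples, with $z=1/2+i\tau$. The first six kernels are supported on $[-1,1]$.

Section 2 states the results, section 3 discusses them, and section 4 contains the proofs.

## 2 Main results

We first rewrite the variance. Let $\mathcal G$ be the class of entire functions

$$G(s)=e^{vs^2}\prod_j(1+s^2/r_j^2),\qquad v\ge0,\quad r_j>0,\quad 0<\sigma(G):=v+\sum_jr_j^{-2}<\infty,$$

with the topology of locally uniform convergence. The product may be empty, finite or infinite. A vector $\mathbf r$ corresponds to the polynomial $G_{\mathbf r}$ with $v=0$. Define

$$\Phi_G(\tau)=\int_0^\infty\Big(1-\frac1{G(y)}\Big)y^{-3/2+i\tau}dy,\qquad Q(G)=\frac2{\pi^3}\int_{\mathbb R}|M_K(\tau)\Phi_G(\tau)|^2\cosh(\pi\tau)\,d\tau.$$

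**Proposition 1** *(a) $R(L_{\mathbf r})=Q(G_{\mathbf r})$.*

*(b) $Q$ is lower semicontinuous, $Q(G(\lambda\,\cdot))=\lambda Q(G)$ for $\lambda>0$, and $Q(G)\ge c\,\sigma(G)^{1/2}$ with $c=c(K)>0$. In particular, the minimum $V_m(K)$ is attained.*

*(c) Under $(A_{\pi/4})$, $Q$ is finite and continuous.*

The *profile* of $\mathbf r$ is the empirical distribution of the numbers $r_j/(r_1\cdots r_m)^{1/m}$. A sequence $\mathbf r^{(m)}\in(0,\infty)^m$ is *asymptotically optimal* if $g_K(\mathbf r^{(m)})/V_m(K)\to1$. Exact minimizers are an example.

**Theorem 1** *Let $K$ satisfy $(A_\theta)$ with $0\le\theta\le\pi/4$. Then $V_m(K)/m^{1-2\theta/\pi}$ has a finite positive limit. The profiles of any asymptotically optimal sequence are tight on $(0,\infty)$ and behave as follows.*

*(a) If $\theta=0$, they converge to the arcsine law $\alpha$, with density $\frac2\pi(4-r^2)^{-1/2}$ on $(0,2)$.*

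*(b) If $0<\theta<\pi/4$, each limit point is purely atomic. Its atoms form an infinite sequence $x_1>x_2>\cdots\to0$ with $x_{k+1}/x_k\to1$.*

*(c) If $\theta=\pi/4$, they converge to the point mass at 1.*

The limits in Theorem 1 come from two separate variational problems. Put

$$\omega=\frac\pi2-\theta,\qquad\beta=\frac\pi{2\omega}\in[1,2],\qquad\Sigma=\{s\ne0:|\arg s|<\omega\},$$

so that $1/\beta=1-2\theta/\pi$. We shall see that $T(G)=\lim_{y\to\infty}y^{-\beta}\log G(y)$ exists whenever $Q(G)<\infty$. The first problem is

$$\gamma_K=\inf\{Q(G)T(G)^{-1/\beta}:\ G\in\mathcal G,\ Q(G)<\infty,\ T(G)>0\}.$$

For a measure $\mu$ on $(0,\infty)$ let

$$U_\mu(s)=\int\log|1+s^2/r^2|\,d\mu(r),\qquad\ell(\mu)=\int\log r\,d\mu(r),\qquad\kappa(\mu)=\lim_{y\downarrow0}y^{-\beta}U_\mu(y).$$

Let $\mathcal C$ be the convex set of probability measures for which $\log r$ is integrable and $\kappa$ exists and is finite. Let $\mathcal P_\theta=\{\mu\in\mathcal C:U_\mu\ge0\text{ on }\Sigma\}$. The second problem is

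$$E_\theta=\inf_{\mu\in\mathcal P_\theta}\kappa(\mu)^{1/\beta}e^{\ell(\mu)}.$$

Both objectives are invariant under dilations. Let $\mathcal M_\theta$ be the set of minimizers of the second one with $\ell(\mu)=0$.

**Theorem 2** *Under $(A_\theta)$, $V_m(K)/m^{1/\beta}\to\gamma_KE_\theta$. The laws that occur as limit points of profiles of asymptotically optimal sequences are exactly the elements of $\mathcal M_\theta$. Thus this set of laws depends on $K$ only through $\theta$.*

The next two results concern finite $m$ and do not need $(A_\theta)$.

**Theorem 3** *If $K$ is a scale mixture of centered normal densities, then for every $m$ the function $g_K$ is minimized exactly when $r_1=\dots=r_m$.*

This covers $K_p$ for $p\le2$. By Theorem 1(b), the conclusion fails for every $p>2$ once $m$ is large.

**Theorem 4** *Let $r_*=0.46456\ldots$ be the reciprocal of the unique root in $(1,\infty)$ of*

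$$D(r)=r^6+r^5-8r^4+2r^3+2r^2-r-1.$$

*If $K$ is nonincreasing on $(0,\infty)$, then every minimizer of $g_K(1,r)$ over $(0,1]$ lies in $[r_*,1]$. For the uniform kernel the minimizer is $r_*$, and the minimizers for $K_p$ tend to $r_*$ as $p\to\infty$.*

The value for the uniform kernel appears numerically in Table 2 of [7]. Theorem 4 shows that it is the best possible replacement for $0.3382$ in Theorem 2 of [7], even for continuously differentiable kernels.

It also shows that Theorem 1 of [7] does not hold as stated. That theorem asserts that $r=1$ is optimal for continuously differentiable kernels with full support such that $\int K(u/r)[K(u)+uK'(u)]du>0$ for $1<r<3$. The integral equals $-\int(u/r)K'(u/r)K(u)du$, which is positive for every $K_p$ with $p>1$. Theorem 3 above restores the conclusion, at all orders, for normal mixtures.

## 3 Conclusion and discussion

For kernels satisfying $(A_\theta)$, the tuning problem has three regimes at high orders. The usual kernels with bounded support all call for the same profile, the arcsine law. The kernels $K_p$ approach the uniform kernel as $p\to\infty$, yet their limiting profiles are discrete for every finite $p$. For $p\le2$ all the bandwidths should coincide.

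Using the wrong regime can be expensive. If $\theta<\pi/4$, there is $s\in\Sigma$ with $|1+s^2|<1$. Inequality (7) below then shows that $g_K(1,\dots,1)$ grows at least exponentially in $m$, while $V_m(K)=O(m)$.

The results concern the AMISE constant, so $m\to\infty$ is taken after $n\to\infty$. Three questions remain open. We have no closed form for $\gamma_K$ in general. We do not know whether $\mathcal M_\theta$ has only one element when $0<\theta<\pi/4$. Finally, $(A_0)$ does not cover every kernel with bounded support. For example, it excludes those whose Mellin transform has arbitrarily large real zeros.

## 4 Proofs

The letters $c,C$ denote positive constants that may change from line to line. The variables $Y_j$ are independent standard exponentials.

### 4.1 Proof of Proposition 1

(a) For distinct $r_j$, the Mellin transform of $L_{\mathbf r}$ is $M_KP$, where $P(\tau)=\sum c_jr_j^{-1/2+i\tau}$. Partial fractions give $1-1/G_{\mathbf r}(y)=\sum c_jy^2/(y^2+r_j^2)$. Hence

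$$\Phi_{G_{\mathbf r}}(\tau)=\frac{\pi P(\tau)}{2\sin(\pi/4-i\pi\tau/2)},\qquad|P|^2=\frac2{\pi^2}\cosh(\pi\tau)|\Phi_{G_{\mathbf r}}|^2.\tag{1}$$

Plancherel's identity $R(L_{\mathbf r})=\pi^{-1}\int|M_KP|^2$ gives the claim. The function $P$ is the Fourier transform of $\sum c_jr_j^{-1/2}\delta_{\log r_j}$. This distribution is a divided difference, so it extends continuously to repeated entries. Thus (1) and Plancherel's identity persist, with both sides of the latter possibly infinite.

(b) The scaling rule follows by a change of variable. If $\sigma(G)=1$, then

$$y^2/(1+y^2)\le1-1/G(y)\le\min(1,y^2).$$

Hence $\Phi_G(0)\ge c$ and $|\Phi_G|+|\Phi_G'|\le C$. Since $M_K$ is continuous and $M_K(0)>0$, we get $Q(G)\ge c$. By scaling, for all $G\in\mathcal G$,

$$\sup|\Phi_G|^2\le C\sigma(G)^{1/2}\le C'Q(G).\tag{2}$$

If $G_k\to G$, then $\sigma(G_k)=G_k''(0)/2$ is bounded, so $\Phi_{G_k}\to\Phi_G$ by dominated convergence. Fatou's lemma gives lower semicontinuity. On $\{\prod r_j=1\}$ we have $g_K\ge c\max_j r_j^{-1}$, so the minimum is attained.

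(c) With $Y=v+\sum Y_j/r_j^2$ we have $1/G(y)=\mathbb Ee^{-y^2Y}$. Therefore

$$\Phi_G(\tau)=-\tfrac12\Gamma(-\tfrac14+\tfrac{i\tau}2)\,\mathbb EY^{1/4-i\tau/2}.$$

Stirling's formula gives $|\Phi_G(\tau)|^2\le C\sigma(G)^{1/2}(1+|\tau|)^{-3/2}e^{-\pi|\tau|/2}$, and dominated convergence applies.

### 4.2 Proof of Theorems 1 and 2

The polynomials $G_{\mathbf r}$ will be examined at two scales. At the scale of the smallest bandwidths they converge to an entire function, which determines the variance. At a scale $m^{1/\beta}$ times larger their zeros have a limit law, which determines the geometric mean.

We use two classical facts (see [6]). If $H\ge0$ is harmonic in the right half-plane, then $H(t)/t$ is nonincreasing for $t>0$, by the Herglotz representation. Also, a sequence in $\mathcal G$ with bounded $\sigma$ has a subsequence converging in $\mathcal G\cup\{1\}$, by the theorems of Montel and Laguerre.

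**Step 1. Potentials.** For $\mu\in\mathcal P_\theta$, the first fact applied to $U_\mu(\zeta^{1/\beta})$ gives $\kappa(\mu)=\sup_yy^{-\beta}U_\mu(y)>0$. Every measure satisfies

$$\mu(0,y]\log2\le U_\mu(y).\tag{3}$$

So $\ell$ is bounded below on $\{\mu\in\mathcal P_\theta:\kappa(\mu)=1\}$, and $E_\theta>0$.

In the rest of this step let $\theta<\pi/4$, so that $\beta<2$. For a nondecreasing function with $0\le N(r)\le Cr^\beta$, and for $\operatorname{Re}s>0$,

$$U_{dN}(s)=\operatorname{Re}\int_0^\infty\frac{2s^2N(r)}{r(r^2+s^2)}dr.\tag{4}$$

For $N(r)=r^\beta$ this equals $B\operatorname{Re}s^\beta$, where $B=\pi/\sin(\pi\beta/2)$. Conversely, both at $0$ and at $\infty$,

$$U_{dN}(y)\sim ABy^\beta\quad\text{implies}\quad N(r)\sim Ar^\beta.\tag{5}$$

This is Valiron's Tauberian theorem. Indeed, any Helly limit of $t^{-\beta}N(t\,\cdot)$ has transform (4) equal to $ABy^\beta$ at $s=y>0$, and a Stieltjes transform determines its measure.

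Fix $\omega'\in(\pi/4,\omega)$, and let $\nu$ be the probability measure $d(r^\beta)$ on $(0,1]$. We claim that

$$U_\nu(s)\ge c\log(1+|s|^2)\quad\text{on }\overline\Sigma.\tag{6}$$

For $s\ne0$, the function $r\mapsto\log|1+s^2/r^2|$ is positive near 0 and changes sign at most once. Its integral against $d(r^\beta)$ over $(0,\infty)$ is $B\operatorname{Re}s^\beta\ge0$. Hence $U_\nu(s)>0$. The function $U_\nu$ is continuous and equals $2\log|s|+O(1)$ at infinity. Near zero,

$$U_\nu(s)=B\operatorname{Re}s^\beta-\tfrac\beta{2-\beta}\operatorname{Re}s^2+O(|s|^4).$$

For $|\arg s|\le\omega'$ the first term is at least $c|s|^\beta$. Elsewhere it is nonnegative and the second term is at least $c|s|^2$. This proves (6). In particular $\nu\in\mathcal P_\theta$ and $E_\theta<\infty$.

**Step 2. The set $\mathcal M_\theta$.** If $\theta=\pi/4$, then $U_\mu\ge0$ on $\Sigma$ automatically and $\kappa(\mu)=\int r^{-2}d\mu$. Jensen's inequality gives $E_{\pi/4}=1$ and $\mathcal M_{\pi/4}=\{\delta_1\}$.

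Let $\theta=0$, $\mu\in\mathcal P_0$ and $\ell(\mu)=0$. We borrow a device from the theory of comb maps [1]. In the right half-plane put $\Omega(s)=\frac12\int\log(1+s^2/r^2)d\mu$, with the principal branch. Then $\operatorname{Re}\Omega\ge0$ and $|\operatorname{Im}\Omega|\le\pi/2$, so $\operatorname{Re}\sinh\Omega\ge0$. Thus $2\sinh\Omega(y)/y$ is nonincreasing. Its limits at $0$ and $\infty$ are $\kappa(\mu)$ and 1.

Hence $\kappa(\mu)\ge1$, with equality only if $\Omega(s)=\operatorname{arcsinh}(s/2)$. This function determines $\mu$, has nonnegative real part, and is the transform of $\alpha$. So $E_0=1$ and $\mathcal M_0=\{\alpha\}$.

Let $0<\theta<\pi/4$. We deduce discreteness from the analyticity of a dual function, as is done for channel capacity in [9]. Dilate a minimizer $\mu$ so that $\kappa(\mu)=1$. Since $\kappa\ge1+\log\kappa$, it also minimizes the affine functional $J=\kappa/\beta+\ell$ over $\mathcal P_\theta$. Put

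$$e_r(y)=\frac{\log|1+y^2e^{2i\omega}/r^2|}{\log(1+y^2)}.$$

As a function of $y$ this belongs to $C[0,\infty]$, with norm bounded for $r\ge1$. Writing the numerator as the half-sum of two principal logarithms extends it holomorphically in $r$ to $|\arg r|<\theta$. The extension is locally bounded in $r$, uniformly in $y$.

For $\varphi\in C[0,\infty]$ define the convex function

$$\Pi(\varphi)=\inf\Big\{J(\mu'):\ \mu'\in\mathcal C,\ \int e_r\,d\mu'(r)\ge\varphi\text{ on }(0,\infty)\Big\}.$$

For $\mu'\in\mathcal C$, the potential $U_{\mu'}$ is harmonic in $\Sigma$, is continuous on $\overline\Sigma$, and tends to $+\infty$ at infinity. By the minimum principle, $\Pi(0)=J(\mu)$. By (6), $\Pi\le J(\nu)$ near 0. The Hahn–Banach theorem therefore gives a finite signed measure $\xi$ on $[0,\infty]$ with

$$\Pi(\varphi)\ge J(\mu)+\int\varphi\,d\xi\quad\text{for all }\varphi.$$

The function $\Psi(r)=\log r-\int e_r\,d\xi$ is real analytic on $(0,\infty)$ and tends to infinity as $r\to\infty$.

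Let $\Delta$ be a signed measure of total mass zero, compactly supported in $(0,\infty)$, with $\mu+\Delta\ge0$. Then $\kappa(\mu+\Delta)=\kappa(\mu)$, because $\beta<2$. Also $\mu+\Delta$ is admissible for $\varphi=\int e_r\,d\Delta$. The last display gives $\int\Psi\,d\Delta\ge0$.

Choosing $\Delta$ to move mass to an arbitrary point shows that $\Psi$ attains its minimum at every point of the support of $\mu$ in $(0,\infty)$. So the support is bounded and has no accumulation point in $(0,\infty)$. By (5), $\mu(0,r]\sim r^\beta/B$ at zero. This forces infinitely many atoms, with $x_{k+1}/x_k\to1$.

**Step 3. The variance as an integral over a sector.** Let $\theta<\pi/4$. Put $w(\psi)=\psi^{a-1}$ if $b=0$, and $w(\psi)=\psi^{2a-3/2}e^{-b^2/(8\psi)}$ if $b>0$. On $\Sigma'=\{\omega'<\arg s<\omega\}$ use the norm

$$\|F\|^2=\int_{\omega'}^\omega\int_0^\infty|F(ye^{i\phi})|^2\,\frac{dy}{y^2}\,w(\omega-\phi)\,d\phi.$$

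Call $G\in\mathcal G$ *regular* if $e^{\phi|\tau|}\Phi_G(\tau)$ is square integrable for all $\phi<\omega$. By $(A_\theta)$, this holds if $Q(G)<\infty$. By rotating the path of integration, it also holds if $1/G$ is bounded in each smaller sector. In particular, the polynomials in $\mathcal G$ are regular.

**Lemma 1** *For regular $G$ and $\tilde G$, with constants independent of them,*

$$Q(G)\asymp\|1-1/G\|^2,\qquad Q(\tilde G)^{1/2}\le Q(G)^{1/2}+C\|1/G-1/\tilde G\|.$$

*Moreover, for $s\in\Sigma$ and $\psi=\omega-|\arg s|$,*

$$|1-1/G(s)|\le e^{C/\psi}(Q(G)|s|)^{1/2}.\tag{7}$$

*Proof.* Put $\Lambda(\tau)=(1+|\tau|)^{-a}e^{-b\sqrt{|\tau|}+2\omega|\tau|}$. Then $|M_K|^2\cosh(\pi\tau)\le C\Lambda$ everywhere, and the reverse inequality holds, with another constant, for large $|\tau|$. Together with (2) this gives $Q(G)\asymp\int\Lambda|\Phi_G|^2$.

For $F=1-1/G$, Fourier inversion and analytic continuation give

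$$F(s)=\frac1{2\pi}\int\Phi_G(\tau)s^{1/2-i\tau}d\tau,\qquad s\in\Sigma.$$

Since $|\Phi_G|$ is even, the inner integral in $\|F\|^2$ equals $(2\pi)^{-1}\int|\Phi_G|^2\cosh(2\phi\tau)d\tau$. The same holds for differences. Laplace's method gives $\int_{\omega'}^\omega\cosh(2\phi\tau)w(\omega-\phi)d\phi\asymp\Lambda(\tau)$. The first claim follows, and the triangle inequality gives the second.

Finally, Cauchy–Schwarz in the inversion formula yields

$$|F(s)|^2\le C|s|Q(G)\int_0^\infty(1+\tau)^ae^{b\sqrt\tau-2\psi\tau}d\tau.$$

As $b\sqrt\tau-\psi\tau\le b^2/(4\psi)$, we obtain (7). ∎

If $\theta=b=0$, then $a>1$ because $M_K$ is square integrable. So for $\theta=0$ we always have $w(\psi)\le C\psi^\epsilon$ with some $\epsilon>0$. Simple poles on the imaginary axis therefore have finite norm:

$$\big\|(s-iq)^{-1}I(|s-iq|<1)\big\|^2\le Cq^{-3},\qquad q\ge3/2.\tag{8}$$

**Step 4. Linking the two scales.** The next lemma is in the spirit of Matsaev's theorem on entire functions admitting a lower bound [6]. We need it uniformly in $G$.

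**Lemma 2** *Let $0\le\theta\le\pi/4$, $Q(G)\le1$ and $T_G(y)=y^{-\beta}\log G(y)$. With $C$ independent of $G$,*

$$\log|G(s)|\ge-\frac C{\omega-|\arg s|}-\frac12\log^+|s|,\qquad s\in\Sigma,\tag{9}$$

$$\sup_{y>0}T_G(y)\le C,\qquad T_G(y')\le T_G(y)+Cy^{-\beta/2}\quad(y'\ge y\ge3).\tag{10}$$

*Proof.* By (2), $\log G(y)\le Cy^2$. If $\theta=\pi/4$, then $|G|\ge1$ on $\Sigma$ and $T_G$ is nonincreasing, so we are done. Otherwise (9) follows from (7).

For $\operatorname{Re}\zeta>0$ let $\chi(\zeta)=\zeta+\sqrt{1+\zeta}$. Then $\operatorname{Re}\chi\ge|1+\zeta|^{1/2}/\sqrt2$ and $|\chi|\le2|1+\zeta|$. So $s=\chi^{1/\beta}$ satisfies $\omega-|\arg s|\ge c|1+\zeta|^{-1/2}$. By (9), for a suitable $C_1$ the harmonic function

$$H(\zeta)=\log|G(\chi(\zeta)^{1/\beta})|+C_1\operatorname{Re}\sqrt{1+\zeta}$$

is nonnegative. Hence $H(t)/t$ is nonincreasing, and it is at most $H(1)\le C$ for $t\ge1$. If $y\ge3$, then $y^\beta=\chi(t)$ for some $t\ge1$, and $T_G(y)=H(t)/t+O(t^{-1/2})$. This gives (10) for $y\geq 3$. For $y\le3$ use $\log G(y)\le Cy^2$. ∎

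By Lemma 2 and scaling, $T(G)$ exists whenever $Q(G)<\infty$, and $\gamma_K>0$. The following examples have $Q(G)<\infty$ and $T(G)>0$, so $\gamma_K<\infty$.

- For $\theta=\pi/4$, take $G(s)=e^{s^2}$.
- For $\theta=0$, take $G(s)=\cosh s$ and use Lemma 1 and (8).
- For $0<\theta<\pi/4$, let $G_0(s)=\prod_{j\ge1}(1+s^2j^{-2/\beta})$. By (4), $\log|G_0(s)|=B\operatorname{Re}s^\beta+O(\log(2+|s|))$ on $\Sigma$. For large $k$, the function $G=(1+s^2)^kG_0$ has $1/G$ bounded on $\Sigma$, and Lemma 1 applies.

**Step 5. The lower bound.** Put $\lambda_m=m^{1/\beta}$. Suppose that $g_K(\mathbf r^{(m)})/\lambda_m\to V<\infty$ along a subsequence. Rescale so that $G_m=G_{\mathbf r^{(m)}}$ has $Q(G_m)=1$, and let $\mu_m$ be the empirical law of the $r_j^{(m)}/\lambda_m$. Then

$$e^{\ell(\mu_m)}\to V,\qquad U_{\mu_m}(s)=m^{-1}\log|G_m(\lambda_ms)|,\qquad y^{-\beta}U_{\mu_m}(y)=T_{G_m}(\lambda_my).$$

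By (3) and (10), $\mu_m(0,y]\le Cy^\beta$. So the negative part of $\log r$ is uniformly integrable, its positive part has bounded integrals, and the $\mu_m$ are tight on $(0,\infty)$.

Pass to a further subsequence with $\mu_m\to\mu$ and $G_m\to G\in\mathcal G\cup\{1\}$. Then $e^{\ell(\mu)}\le V$ and $U_{\mu_m}\to U_\mu$ on $\Sigma$. By (9), $U_\mu\ge0$ there. By (10),

$$y^{-\beta}U_\mu(y)\le T_G(y_1)+Cy_1^{-\beta/2}\qquad(y>0,\ y_1\ge3).$$

It follows that $G\ne1$. Semicontinuity gives $Q(G)\le1$, and letting $y_1\to\infty$ gives $\mu\in\mathcal P_\theta$ with $\kappa(\mu)\le T(G)\le\gamma_K^{-\beta}$. Hence

$$V\ge e^{\ell(\mu)}\ge E_\theta\,\kappa(\mu)^{-1/\beta}\ge\gamma_KE_\theta.\tag{11}$$

If $V=\gamma_KE_\theta$, all three inequalities are equalities. Then $\mu$ is a minimizer and $\ell(\mu_m)\to\ell(\mu)$. So the profiles converge along this subsequence to an element of $\mathcal M_\theta$.

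**Step 6. Preparing a limit law.**

**Lemma 3** *Let $\theta<\pi/4$ and $\mu\in\mathcal P_\theta$, with $\mu=\alpha$ if $\theta=0$. Then $\mu$ is a weak limit, with convergence of $\kappa$ and $\ell$, of measures $\mu'\in\mathcal P_\theta$ with bounded support and the following properties.*

*(i) For some $A,\rho>0$ with $A\rho^\beta<1$, $\mu'(0,r]=Ar^\beta$ for $r\le\rho$.*

*(ii) $U_{\mu'}(s)\ge c\log(1+|s|^2)$ on $\overline\Sigma$ for some $c=c(\mu')>0$.*

*(iii) If $\theta=0$, then $\mu'$ has a bounded density that vanishes on an interval $(\rho,\rho_2)$.*

*Proof.* Fix a small $\eta>0$. If $\theta=0$, first replace $\mu$ by the average of its dilations by factors in $[1,1+\eta]$. The result lies in $\mathcal P_0$, and its density is bounded and continuous at 0.

By (5), $\mu(0,r]\sim A_0r^\beta$ at zero. Replace $\mu$ on $(0,\rho]$ by $(A_0+\eta)d(r^\beta)$, and call the result $\mu_1$. Put $N_\rho(r)=\rho^{-\beta}\mu(0,\rho r]-A_0r^\beta$. Then $|N_\rho(r)|\le Cr^\beta$, and $N_\rho\to0$ pointwise as $\rho\to0$. We have

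$$\begin{aligned}\rho^{-\beta}U_{\mu_1}(\rho s)-\eta U_\nu(s)&=A_0B\operatorname{Re}s^\beta+\int_{(1,\infty)}\log|1+s^2/r^2|\,dN_\rho(r)\\&=\rho^{-\beta}U_\mu(\rho s)-\int_{(0,1]}\log|1+s^2/r^2|\,dN_\rho(r).\end{aligned}$$

In each line the first term is nonnegative on $\overline\Sigma$.

For $|s|\le1/2$, integration by parts shows that the first integral is $o(1)|s|^2$, uniformly as $\rho\to0$. For $|s|\ge1/2$, the second integral is $o(1)\log(1+|s|^2)$. When $\theta>0$ this follows by parts, since $s^2/(r^2+s^2)$ is bounded on $\overline\Sigma$. When $\theta=0$ it holds because $N_\rho'\to0$ uniformly on $(0,1]$. By (6), $\mu_1$ satisfies (ii) for small $\rho$.

Now fix $\rho$. If $\theta>0$, delete the mass beyond a large point. If $\theta=0$, delete the mass on a short interval $(\rho,\rho_2)$. Either operation changes the potential by at most an arbitrarily small multiple of $\log(1+|s|^2)$. Normalize the mass to 1. Taking $\eta$, then $\rho$, then the deleted part small proves the lemma. ∎

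**Step 7. The upper bound.** Take $G$ with $Q(G)<\infty$ and $T(G)>0$.

If $\theta=\pi/4$, then $T(G)=v$. By Proposition 1(c) it suffices to consider $G$ with a finite number $k$ of factors $1+s^2/r_j^2$. Replace $e^{vs^2}$ by $(1+vs^2/m)^{m-k}$. Then $Q$ tends to $Q(G)$, and the geometric mean of the bandwidths is asymptotic to $\sqrt{m/v}$. So $\limsup V_m(K)/\sqrt m\le\gamma_K$.

Let $\theta<\pi/4$, and let $\mu$ be one of the measures supplied by Lemma 3. Dilate $G$ so that $T(G)=\kappa(\mu)=AB$. Since $\beta<2$, we have $v=0$. By (3), (10) and (5), the counting function $N$ of the $r_j$ of $G$ satisfies $N(r)\le Cr^\beta$, and $N(r)\sim Ar^\beta$ at infinity.

Define $\mathbf r^{(m)}$ for large $m$ as follows. Keep the $k=N(\rho\lambda_m)$ smallest $r_j$ of $G$. Add the numbers $\lambda_mq_1,\dots,\lambda_mq_{m-k}$, where $q_j$ is the $j/(m-k)$-quantile of $\mu$ conditioned on $(\rho,\infty)$. Let $G_m=G_{\mathbf r^{(m)}}$, and let $\mu_m$ be the empirical law of $\mathbf r^{(m)}/\lambda_m$. Then $\mu_m\to\mu$, the supports are uniformly bounded, and $\mu_m(0,r]\le Cr^\beta$. Hence $\ell(\mu_m)\to\ell(\mu)$. We claim that

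$$\|1/G_m-1/G\|\to0.\tag{12}$$

The quotient $G/G_m$ will play the role of a fast decreasing polynomial [3]. Write $s=\lambda_mz$.

*Small $z$.* Put $d=\int_{(\rho,\infty)}r^{-2}\,[A\,d(r^\beta)-d\mu]$. Near zero,

$$U_\mu(z)=AB\operatorname{Re}z^\beta-d\operatorname{Re}z^2+O(|z|^4).$$

Property (ii) on the ray $\arg z=\omega$ therefore gives $d>0$. Expanding the factors in which $G_m$ and $G$ differ, we get, uniformly for $|z|\le\rho/2$,

$$m^{-1}\log|G_m(s)/G(s)|=-(d+o(1))\operatorname{Re}z^2+O(|z|^4).$$

On $\Sigma'$ we have $-\operatorname{Re}z^2\ge c|z|^2$. So there is $\delta\in(0,\rho/2)$ such that $|G_m|\ge|G|$ on $\Sigma'\cap\{|z|\le\delta\}$ for large $m$. Since $m/\lambda_m^2\to0$, the same expansion shows that $G_m\to G$ locally uniformly.

*Away from the zeros.* Write

$$\log|1+z^2/r^2|=2\log|z|-2\log r+\log|1+r^2/z^2|.$$

If $\theta>0$, the last term is equicontinuous in $r$ on bounded intervals as $z$ ranges over $\Sigma'\cap\{|z|\ge\delta\}$. So $U_{\mu_m}\to U_\mu$ uniformly there, and (ii) gives $|G_m|\ge1$ for large $m$. If $\theta=0$, the same argument works on $\{\operatorname{Re}z\ge\epsilon\}$ for any fixed $\epsilon>0$.

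*Near the retained zeros, for $\theta=0$.* Here $\lambda_m=m$. Fix $\rho_1\in(\rho,\rho_2)$, and let $z\in\Sigma'$ with $\delta\le|z|\le\rho_1$. Put

$$W_m(z)=\frac1m\sum_{r_j>\rho m}\log|1+m^2z^2/r_j^2|,\qquad W(z)=A\int_\rho^\infty\log|1+z^2/r^2|\,dr,$$

where the sum runs over the discarded $r_j$ of $G$. Each summand increases with $\operatorname{Re}z$. For fixed $t>0$ we thus have $W_m(z)\le W_m(z+t)\to W(z+t)$ uniformly. Since $W$ is continuous, $W_m\le W+o(1)$.

The potential of the added points converges uniformly in this region, because $q_j\ge\rho_2$. Therefore

$$m^{-1}\log|G_m(s)/G(s)|\ge U_\mu(z)-\pi A\operatorname{Re}z-o(1).$$

By (ii), $|G_m|\ge|G|$ when $\operatorname{Re}z\le\epsilon$, provided $\epsilon$ is small and $m$ is large.

*Near the added zeros, for $\theta=0$.* Let $z\in\Sigma'$ with $|z|\ge\rho_1$. We may assume that $z$ is bounded, since for large $|z|$ every factor of $G_m$ has modulus at least 1. The potential of the retained points converges uniformly here.

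By (iii) the $q_j$ are at least $c/m$ apart. Omit the one, $q$, for which $iq$ is nearest to $z$. For the others, replacing $|z-iq_j|$ by $\max(t,|z-iq_j|)$ changes the potential by at most

$$\frac Cm\sum_{l\ge1}\log^+\frac{tm}{cl}=O(t).$$

The truncated potential converges uniformly for each $t>0$. So the potential with $q$ omitted is at least $U_\mu(z)-o(1)$, and

$$|G_m(s)|\ge e^{cm}\min(1,|s-imq|).$$

By (8), the unit discs around the added zeros contribute $O(me^{-2cm})$ to $\|1/G_m\|^2$.

We have now shown that $|1/G_m|\le\max(1,|1/G|)$ on $\Sigma'$ for large $m$, outside those discs if $\theta=0$. Near zero, $|1/G_m-1/G|\le C|s|^2$. Since $\|1-1/G\|<\infty$, dominated convergence proves (12). Lemma 1 then gives

$$\limsup_m\frac{g_K(\mathbf r^{(m)})}{\lambda_m}\le Q(G)e^{\ell(\mu)}=Q(G)T(G)^{-1/\beta}\cdot\kappa(\mu)^{1/\beta}e^{\ell(\mu)}.$$

By Lemma 3, and by Step 2 if $\theta=0$, the right side can be made arbitrarily close to $\gamma_KE_\theta$.

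**Step 8. Conclusion.** Steps 5 and 7 give $V_m(K)/\lambda_m\to\gamma_KE_\theta\in(0,\infty)$. By the equality case of (11), every subsequence of asymptotically optimal profiles has a further subsequence converging to an element of $\mathcal M_\theta$. Step 2 now gives Theorem 1.

It remains to see that each $\mu\in\mathcal M_\theta$ occurs as a limit. For $\theta\in\{0,\pi/4\}$ the set has only one element. Otherwise apply Step 7 to approximations of $\mu$ from Lemma 3 and to a minimizing sequence for $\gamma_K$, and take a diagonal sequence. This proves Theorem 2.

### 4.3 Proof of Theorem 3

The characteristic function of $K$ is $\mathbb Ee^{-t^2Z}$ for a positive variable $Z$, which we take independent of the $Y_j$. For distinct $r_j$, the survival function of $\sum Y_j/r_j^2$ is $x\mapsto\sum c_je^{-r_j^2x}$. Hence the Fourier transform of $L_{\mathbf r}$ is

$$\hat L_{\mathbf r}(t)=\mathbb P\Big(\sum_jY_j/r_j^2>t^2Z\Big).$$

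For normal mixtures the map $r\mapsto K(\cdot/r)/r$ is smooth in $L^1$, so the formula extends to repeated entries.

We use the following known inequality; see Theorem 1 and (1.4) of [11], and the earlier work cited there. If $a_j>0$ and $\prod a_j=1$, then

$$\mathbb P\Big(\sum a_jY_j>x\Big)\ge\mathbb P\Big(\sum Y_j>x\Big)\quad\text{for all }x>0.$$

Write $\mathbf 1=(1,\dots,1)$. For $\prod r_j=1$ we obtain $\hat L_{\mathbf r}\ge\hat L_{\mathbf 1}\ge0$. Plancherel's identity gives $g_K(\mathbf r)\ge g_K(\mathbf 1)$, and in particular $g_K(\mathbf 1)<\infty$.

Equality forces $L_{\mathbf r}=L_{\mathbf 1}$. Since $M_K(0)>0$, (1) then shows that $\Phi_{G_{\mathbf r}}=\Phi_{G_{\mathbf 1}}$ near 0, hence everywhere by analyticity. So $G_{\mathbf r}=G_{\mathbf 1}$ and $\mathbf r=\mathbf 1$.

### 4.4 Proof of Theorem 4

Since $g_K(1,r)=g_K(1,1/r)$, we work with $r>1$. Then

$$g_K(1,r)=\frac{(r^{9/2}+r^{-1/2})R(K)-2r^{3/2}\int K(u)K(u/r)du}{(r^2-1)^2}.$$

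The kernel $K$ is a mixture of uniform densities on intervals $[-x,x]$. After symmetrization, a pair of half-widths $x\le y$ contributes $(1+\min(y/x,r))/(4y)$ to the last integral. Thus $g_K(1,r)$ is a positive mixture, over $q\ge1$, of the continuous functions

$$h_q(r)=\frac{r^{9/2}+r^{-1/2}-r^{3/2}(1+\min(q,r))}{(r^2-1)^2}.$$

The uniform kernel gives $h_1/2$. Direct computation shows that

$$h_1'(r)=\frac{(r-1)D(r)}{2r^{3/2}(r^2-1)^3},\qquad D(1+x)=x^6+7x^5+12x^4-15x^2-12x-4.$$

By Descartes' rule, $D$ has exactly one root in $(1,\infty)$. So $h_1$ decreases up to $1/r_*=2.1525\ldots$ and increases afterwards.

For $r<q$ we have $h_q(r)=t-1/t$ with $t=\sqrt r+1/\sqrt r$, which is strictly increasing in $r$. For $r>q$ we have

$$h_q(r)=h_1(r)-(q-1)\frac{r^{3/2}}{(r^2-1)^2}.$$

The last fraction decreases, so $h_q'\ge h_1'$. Every $h_q$, and hence $g_K(1,\cdot)$, is therefore strictly increasing on $[1/r_*,\infty)$. This proves the bound.

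Let $K_\infty$ be the uniform kernel, and let minimizers $r_p\in[r_*,1]$ for $K_p$ tend to $r$ along a sequence $p\to\infty$. We have $K_p\to K_\infty$ in $L^2$ and $M_{K_p}\to M_{K_\infty}$ pointwise. Proposition 1(a) and Fatou's lemma give

$$g_{K_\infty}(1,r)\le\liminf g_{K_p}(1,r_p)\le\lim g_{K_p}(1,r_*)=g_{K_\infty}(1,r_*).$$

Since $g_{K_\infty}(1,1)=\infty$, it follows that $r=r_*$.

### 4.5 Verification of Table 1

Except for the mollifier $\exp\{-1/(1-u^2)\}$, the transforms are elementary, beta or gamma integrals, and Stirling's formula gives their decay. For the mollifier, the substitution $u=e^{-x}$ gives

$$M_K(\tau)=\int_0^\infty e^{-1/(2x)-i\tau x}\varphi(x)\,dx.$$

Here $\varphi$ is holomorphic near the closed sector $|\arg x|\le\pi/4$, decays exponentially there, and has $\varphi(0)\ne0$. Rotating the path to $x=te^{-i\pi/4}$ turns the exponent into $-e^{i\pi/4}(1/(2t)+\tau t)$. Laplace's method at $t=(2\tau)^{-1/2}$ gives $|M_K(\tau)|\asymp\tau^{-3/4}e^{-\sqrt\tau}$.

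## References

[1] Eremenko, A. and Yuditskii, P. (2012) Comb functions. *Contemporary Mathematics* **578**, 99–118.

[2] Hoel, P.G. and Levine, A. (1964) Optimal spacing and weighting in polynomial prediction. *Annals of Mathematical Statistics* **35**, 1553–1560.

[3] Ivanov, K.G. and Totik, V. (1990) Fast decreasing polynomials. *Constructive Approximation* **6**, 1–20.

[4] Jones, M.C. and Foster, P.J. (1993) Generalized jackknifing and higher order kernels. *Journal of Nonparametric Statistics* **3**, 81–94.

[5] Krebsbach, M., Trauzettel, B. and Calzona, A. (2022) Optimization of Richardson extrapolation for quantum error mitigation. arXiv:2201.08080.

[6] Levin, B.Ya. *Lectures on Entire Functions* (1996) American Mathematical Society, Providence.

[7] Sakhanenko, L. (2016) In search of an optimal kernel for a bias correction method for density estimators. Manuscript dated September 25, 2016, Michigan State University.

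[8] Schucany, W.R. and Sommers, J.P. (1977) Improvement of kernel type density estimators. *Journal of the American Statistical Association* **72**, 420–423.

[9] Smith, J.G. (1971) The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* **18**, 203–219.

[10] Wand, M.P. and Schucany, W.R. (1990) Gaussian-based kernels. *Canadian Journal of Statistics* **18**, 197–204.

[11] Yu, Y. (2011) Some stochastic inequalities for weighted sums. *Bernoulli* **17**, 1044–1053.
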